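# A Pigeonhole Proof of the Guarantees for Contextual GoSafeOpt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widmer et al. state that contextual GoSafeOpt never violates a constraint and, after a bounded number of episodes in a context, recommends a nearly optimal controller for it. Their proof imports three theorems on safe exploration. We give a short direct proof whose only external input is the standard confidence bound for kernel regression. The idea is that a parameter which has been measured often enough is no longer uncertain, so the experiments can be counted by the pigeonhole principle. We obtain the same episode threshold with the same constant, and failure probability $\delta$ in place of $2\delta$. The printed statement needs three corrections, all implicit in its original proof, and we show that it is false if any one of them is omitted.

## 1 Introduction

Contextual GoSafeOpt [1] tunes a controller directly on hardware, for a sequence of tasks chosen by the user. It alternates between parameters known to be safe and untested parameters, which it interrupts with a backup controller when necessary. Theorem 1 of [1] guarantees safety at all times and bounds the number of episodes needed in each context.

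The proof in [1] takes safety and asymptotic optimality from Theorems 4.1 and 4.2 of Sukhija et al. [2], and a convergence rate from the main theorem of Berkenkamp et al. [3]. It applies this rate once for each safe region, and then argues that the imported proofs extend to several contexts. Checking it therefore requires reopening all three analyses.

We replace them with a count. There is a number $r$ such that $r$ measurements of a parameter make its confidence intervals narrow. Every episode that yields data either uses up one of these $r$ measurements or enlarges the safe set, and fewer than $|\Theta|$ experiments in a row can fail to yield data. Hence the algorithm stops after fewer than $|\Theta|^2(r+1)$ experiments in each context.

Our contributions are (*i*) a self-contained proof of safety and optimality that treats all contexts at once, (*ii*) an explicit bound on the number of experiments whose accuracy-dependent term is linear in $|\Theta|$, and (*iii*) counterexamples that show where the printed statement needs correction.

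## 2 Related Work

**Guarantees for safe exploration.** The analyses of SafeOpt [4, 3] divide time into blocks on which the safe set is constant. They bound the length of each block with the information-gain argument of Srinivas et al. [5], and then induct over the blocks. We use neither blocks nor this induction. We do keep their argument that narrow intervals on expanders and maximizers imply near-optimality. Likewise, our safety proof is a compact form of the idea of [2], that the tail of a safe trajectory certifies a backup. Both arguments are given in full.

**Counting uncertain measurements.** For a different algorithm, Prajapat et al. [6] avoid blocks by counting all measurements taken at width at least $\epsilon$. They still use the chain rule for information gain along the whole sequence of queries. We count at each parameter separately, which reduces that argument to a scalar telescoping sum. Multiple outputs and interleaved contexts then need no separate treatment.

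Pointwise counts appear in Turchetta et al. [7] and, for another estimator, in Baumann et al. [8]. Losalka and Scarlett [9, Appendix C.1] note that plain repeated sampling gives a bound linear in the size of the domain. The variance bound at a repeated point is standard; see Shekhar and Javidi [10]. What we add is the observation that these elementary tools suffice for the theorem of [1], including global exploration and the stated constant.

## 3 Problem Setting

**Safe learning with contexts.** Let $\Theta$ be a set of $m<\infty$ controller parameters and $\mathcal Z$ a set of contexts. In context $z$, the parameter $\theta$ drives the system $\dot s=f(s,\pi_\theta(s,z))$ from a fixed state $s_0$. We seek a solution $\theta^*(z)$ of
$$
\max_{\theta\in\Theta}\ g(\theta,z)\quad\text{subject to}\quad q_i(\theta,z)\ge0\ \text{ for all } i\in\mathcal I_q=\{1,\dots,c\}.
$$
Put $\mathcal I=\{0\}\cup\mathcal I_q$. For $x=(\theta,z,i)$, let $h(x)$ equal $g(\theta,z)$ if $i=0$ and $q_i(\theta,z)$ otherwise. In episode $n$ the user *requests* a context $z_n$. To *measure* $\theta$ in context $z$ is to observe $h(\theta,z,i)$, with noise, for every $i\in\mathcal I$.

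**Assumptions.** Appendix A states the five assumptions of [1, 2]. They provide a safe seed, an RKHS bound $\|h\|_k\le B$ with known Lipschitz constants, $\sigma$-sub-Gaussian noise, and bounded motion between state observations. They also express $q_i$ as the least value of a function $\bar q_i$ of the state along the trajectory.

## 4 Guarantees for Contextual GoSafeOpt

### 4.1 Confidence Intervals

Let $y_n$ be the observations available after episode $n$, $K_n$ the kernel matrix of their locations, and $k_n(x)$ the vector of kernel values between $x$ and those locations. Set
$$
\mu_n(x)=k_n(x)^\top(K_n+\sigma^2I)^{-1}y_n,\qquad 
\sigma_n^2(x)=k(x,x)-k_n(x)^\top(K_n+\sigma^2I)^{-1}k_n(x).
$$
The information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of at most $n$ points, with repetitions allowed as usual. Restricting the points to context $z$ gives $\gamma_n(z)$.

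**Lemma 1** (Abbasi-Yadkori [11, Theorem 3.11]; see also [12]). *Let $\|h\|_k\le B$, let the noise be conditionally $\sigma$-sub-Gaussian, and let $\beta_n^{1/2}=B+\sqrt{2\gamma_{n|\mathcal I|}+2\log(1/\delta)}$. For any adaptive choice of measurements, with probability at least $1-\delta$,*
$$
|h(x)-\mu_n(x)|\le\beta_n^{1/2}\sigma_n(x)\quad\text{for all } n \text{ and } x.\tag{1}
$$

We call a nondecreasing sequence $\beta_n\ge B^2$ *admissible* if (1) holds with probability at least $1-\delta$. Any admissible sequence may be used below.

### 4.2 Algorithm

The algorithm keeps bounds $l_n,u_n$ on $h$ and a safe set $S_n(z)$ for each context. *Local safe exploration* (LSE) measures an uncertain parameter of the safe set. Once LSE has converged, *global exploration* (GE) tries a parameter outside it. The trial *fails*, and yields no data, if a backup has to take over. The algorithm *stops* for $z$ when LSE has converged and no parameter is left to try. Its recommendation is
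$$\hat\theta_n(z)\in\arg\max_{\theta\in S_n(z)}l_n(\theta,z,0).$$
Appendix B.2 gives the full description.

### 4.3 Theoretical Results

As in [1], $\theta^*(z)$ is *discoverable* if it lies in $\bar R^z_\epsilon(S_j(z))$ for some finite $j$. Here $\bar R^z_\epsilon(S)$ is the set safely reachable from $S$ with slack $\epsilon$ (Appendix B.1). We make three corrections to the printed formulation.

- **(C1) The confidence radius is $\beta_n^{1/2}\sigma_n$.** This is the convention of [2, 3], from which [1] takes its threshold. In [1], the same symbol also denotes the multiplier itself.
- **(C2) A parameter that fails in context $z$ is not retried there before $z$ has received new data.** The proof in [1] needs this when it bounds a run of GE steps by $|\Theta|$.
- **(C3) Stopping is final.** Once the algorithm stops for $z$, requests for $z$ are skipped and its safe set no longer changes. The proof in [1] needs this to pass from termination to optimality.

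Rules (C2) and (C3) hold automatically for a single context or for uncorrelated contexts (Appendix B.4). In general, none of the three corrections can be omitted (Appendix C).

**Theorem 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$, let Assumptions 1–5 hold, and let $\beta_n$ be admissible. For $z\in\mathcal Z$, let $\tilde n(z)$ be the first episode at which $n(z)=|\{n\le\tilde n(z):z_n=z\}|$ is positive and satisfies*
$$
n(z)\ \ge\ \frac{C\,|\Theta|^2}{\epsilon^2}\,\beta_{\tilde n(z)}\,\gamma_{n(z)|\mathcal I|}(z),\qquad C=\frac{32}{\log(1+\sigma^{-2})}.\tag{2}
$$
*Put $\tilde n(z)=\infty$ if there is no such episode. With probability at least $1-\delta$, contextual GoSafeOpt has both of the following properties.*

1. *(Safety) In every episode $n$, $\ \bar q_i(s(t),z_n)\ge0$ for all $t\ge0$ and $i\in\mathcal I_q$.*
2. *(Optimality) For every $z$ with discoverable $\theta^*(z)$ and every $n\ge\tilde n(z)$,*
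$$g(\hat\theta_n(z),z)\ge g(\theta^*(z),z)-\epsilon.$$

The proof is in Appendix B.3. It also yields a sharper count, and a guarantee for the algorithm without (C2) and (C3).

**Proposition 2.** *On the event (1), the following hold.*

*(a) For every $T$ and $z$, the first $T$ episodes contain fewer than $m\lceil4\beta_T\sigma^2/\epsilon^2\rceil+m^2$ experiments in context $z$.*

*(b) Drop (C2) and (C3), and test the stopping condition anew at each request. Then safety still holds. Optimality holds for $z$ if $\theta^*(z)\in\bar R^z_\epsilon(S_j(z))$ for some $j$ such that episodes $j+1,\dots,\tilde n(z)$ contain at least $n(z)/(2m)$ requests for $z$.*

## 5 Conclusion

The guarantees for contextual GoSafeOpt follow from three elementary facts: the backup margin is Lipschitz, a converged safe set is closed under $\epsilon$-reachability, and a parameter can be measured only a bounded number of times while it is uncertain. The information gain enters only when this count is compared with the threshold (2).

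**Limitations.** We prove the theorem with (C1)–(C3), since the literal printed version is false. Our count ignores correlations between parameters, so it is pessimistic for fine discretizations. As in [1], the norm bound and the Lipschitz constants must be known.

## References

[1] D. Widmer, D. Kang, B. Sukhija, J. Hübotter, A. Krause, S. Coros. Tuning legged locomotion controllers via safe Bayesian optimization. arXiv:2306.07092, 2023.

[2] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, D. Baumann. GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems. *Artificial Intelligence*, 2023. arXiv:2201.09562.

[3] F. Berkenkamp, A. Krause, A. P. Schoellig. Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics. *Machine Learning*, 2023. arXiv:1602.04450.

[4] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

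[5] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[6] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. N. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

[7] M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration for interactive machine learning. *NeurIPS*, 2019.

[8] D. Baumann, K. Kowalczyk, C. R. Rojas, K. Tiels, P. Wachel. Safety and optimality in learning-based control at low computational cost. arXiv:2505.08026, 2025.

[9] A. Losalka, J. Scarlett. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*, 2023. arXiv:2211.01561.

[10] S. Shekhar, T. Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447, 2017.

[11] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

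[12] H. Flynn, D. Reeb. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.

## A Assumptions

**Assumption 1.** Each context $z$ has a known set $S_0(z)$ of parameters satisfying all constraints. This set is nonempty if $z$ is ever requested.

**Assumption 2.** We have $\|h\|_k\le B$ for some $B>0$, where $k(x,x)\le1$. The functions $g(\cdot,z)$ and $q_i(\cdot,z)$ are Lipschitz with a known constant $L=L(z)$. The functions $Q_i(\theta,z,\cdot)$ of Assumption 5 are Lipschitz with a known constant $L_x$.

**Assumption 3.** The measurement errors are i.i.d. and $\sigma$-sub-Gaussian.

**Assumption 4.** The state is observed at times $0,\Delta t,2\Delta t,\dots$. Under any input, it moves by at most a known distance $\Xi$ in time at most $\Delta t$.

**Assumption 5.** There are functions $\bar q_i(s,z)$ such that $q_i(\theta,z)=Q_i(\theta,z,s_0)$, where $Q_i(\theta,z,s)$ is the infimum of $\bar q_i(\cdot,z)$ along the trajectory of $\pi_\theta(\cdot,z)$ started at $s$.

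This wording fixes some conventions that [1] leaves implicit. The normalization $k(x,x)\le1$ is the usual one behind the constant $C$. The constant $L_x$ appears in the backup rule of [1] without a definition, and we give it the meaning that rule requires. As in [2], $\bar q_i$ depends on the controller only through the state. Finiteness of $\Theta$ is needed for (2) to be satisfiable, but the safety proof does not use it.

## B Proofs

### B.1 Definitions

Fix a context and omit it from the notation. Symbols without an episode index denote current values, and the index $n$ denotes the value after episode $n$. The width of a parameter, the expansion of the safe set, the expanders and the maximizers are
$$
\begin{aligned}
w(\theta)&=\max_{i\in\mathcal I}\,\big(u(\theta,i)-l(\theta,i)\big),\\
S^+&=\{\theta\in\Theta:\ \forall i\in\mathcal I_q\ \exists\theta'\in S,\ \ l(\theta',i)\ge L\|\theta-\theta'\|\},\\
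G&=\{\theta'\in S:\ \exists\theta\notin S\ \exists i\in\mathcal I_q,\ \ u(\theta',i)\ge L\|\theta-\theta'\|\},\\
M&=\{\theta\in S:\ u(\theta,0)\ge\max_{\theta'\in S}l(\theta',0)\}.
\end{aligned}
$$
The context is *converged* if $w<\epsilon$ on $G\cup M$ and the safe set does not expand, that is, $S^+=S$. The reachability operator is
$$
R_\epsilon(A)=A\cup\{\theta\in\Theta:\ \exists\theta'\in A\ \forall i\in\mathcal I_q,\ \ q_i(\theta')-\epsilon\ge L\|\theta-\theta'\|\},
$$
and $\bar R_\epsilon(A)$ is the union of its iterates. Both are increasing in $A$.

A *backup* is a pair $(\theta,s')$ with $s'$ on the trajectory of $\theta$ from $s_0$. For the stored set $\mathcal B$ of backups, define the *margin*
$$
\rho(s)=\max_{(\theta,s')\in\mathcal B}\Big(\min_{i\in\mathcal I_q}l(\theta,i)-L_x\|s-s'\|\Big).
$$
As in [1, 2], the algorithm presupposes that this maximum is attained. A state $s$ *triggers* if $\rho(s)<L_x\Xi$. This is the boundary condition of [2]; its restatement in [1] omits the parentheses in $L_x(\|s-s'\|+\Xi)$.

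### B.2 Algorithm

Initially $u=\infty$ and $l=-\infty$, except that $l(\theta,z,i)=0$ for $\theta\in S_0(z)$ and $i\in\mathcal I_q$. Each context starts with $S=S_0$, backups $\mathcal B=S_0\times\{s_0\}$, and fail set $\mathcal E=\emptyset$. Episode $n$ proceeds as follows in context $z_n$.

1. **Stop.** If the context is converged and $S\cup\mathcal E=\Theta$, it stops. If it has stopped, now or earlier, go to step 5 without an experiment.
2. **Release.** Subject to (C2), remove from $\mathcal E$ each parameter whose failure state no longer triggers.
3. **LSE.** If the context is not converged, run and measure a maximizer $\theta_n$ of $w$ on $G\cup M$. Store its observed states as backups.
4. **GE.** Otherwise, run a maximizer $\theta_n$ of $w$ on $\Theta\setminus(S\cup\mathcal E)$.
   - At the first observed state $s$ that triggers, switch for the rest of the episode to a parameter attaining $\rho(s)$. Add $\theta_n$ to $\mathcal E$, with failure state $s$.
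   - If no observed state triggers, measure $\theta_n$, store its backups and add it to $S$. Raise $l(\theta_n,i)$ to at least $0$ for $i\in\mathcal I_q$.
5. **Update.** At all points, set $l\leftarrow\max(l,\mu_n-\beta_n^{1/2}\sigma_n)$ and $u\leftarrow\min(u,\mu_n+\beta_n^{1/2}\sigma_n)$. After an LSE experiment, also set $S\leftarrow S^+$ in every context that has not stopped.

### B.3 Proof of Theorem 1

Assume (1). The rest of the argument is deterministic, so it holds for all contexts simultaneously.

By construction, $l$ never decreases and $u$ never increases. Moreover $S\subseteq S^+$ at all times. This holds initially, and since $S^+$ is increasing in $S$ and $l$, it survives raising $l$, replacing $S$ by $S^+$, and adding a parameter whose lower constraint bounds are nonnegative. Hence safe sets never shrink.

**Safety.** We show by induction over episodes that every experiment is safe and that, in every context,
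$$
l\le h\le u,\qquad q_i\ge0\ \text{ on } S\ \text{ for all } i\in\mathcal I_q.\tag{3}
$$
Assumption 1 gives (3) initially. Suppose it holds at the start of an episode. An LSE experiment is then safe because $\theta_n\in S$.

Consider a GE experiment. Let $s$ be any state and let $(\theta,s')$ attain $\rho(s)$. The trajectory of $\theta$ from $s'$ is a tail of its trajectory from $s_0$, so $Q_i(\theta,s')\ge q_i(\theta)\ge l(\theta,i)$. Therefore
$$
\bar q_i(s)\ \ge\ Q_i(\theta,s)\ \ge\ l(\theta,i)-L_x\|s-s'\|\ \ge\ \rho(s)\qquad(i\in\mathcal I_q).\tag{4}
$$
The seed gives $\rho(s_0)\ge0$. The function $\rho$ is $L_x$-Lipschitz, so if an observed state does not trigger, then $\rho(s(t))\ge0$ up to and including the next observation. Thus $\rho(s(t))\ge0$ up to and including the switch, or forever if there is none. By (4), all these states are safe. At the switching state, (4) also gives $Q_i(\theta,s)\ge0$, so the remaining trajectory is safe.

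The updates preserve (3). If GE did not switch, we have just shown that $q_i(\theta_n)\ge0$, which justifies step 4. The new bounds in step 5 are valid by (1). Finally, for $\theta\in S^+$ and $i\in\mathcal I_q$, some $\theta'\in S$ gives $q_i(\theta)\ge l(\theta',i)-L\|\theta-\theta'\|\ge0$.

**Optimality at convergence.** Suppose a context is converged after episode $j$. We claim that
$$
g(\hat\theta_n)\ge g(\theta)-\epsilon\qquad\text{for all } \theta\in\bar R_\epsilon(S_j)\text{ and } n\ge j.\tag{5}
$$
Suppose $\theta\in R_\epsilon(S_j)\setminus S_j$, with witness $\theta'\in S_j$. Then $u_j(\theta',i)\ge q_i(\theta')\ge L\|\theta-\theta'\|+\epsilon$ for all $i\in\mathcal I_q$. So $\theta'$ is an expander, its width is below $\epsilon$, and $l_j(\theta',i)\ge L\|\theta-\theta'\|$ for all $i\in\mathcal I_q$. This puts $\theta$ in $S_j^+=S_j$, a contradiction. Hence $\bar R_\epsilon(S_j)=S_j$.

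Let $\theta^\circ$ maximize $u_j(\cdot,0)$ on $S_j$, so that $\theta^\circ\in M_j$. For $\theta\in S_j$ and $n\ge j$,
$$
g(\theta)-\epsilon\ \le\ u_j(\theta^\circ,0)-\epsilon\ \le\ l_j(\theta^\circ,0)\ \le\ l_n(\hat\theta_n,0)\ \le\ g(\hat\theta_n).
$$
The third inequality holds because $l$ and $S$ only grow. This proves (5).

**Repeated measurements.** Fix $z$ with $T=\tilde n(z)<\infty$. Write $N=n(z)$, $\beta=\beta_T$ and $\gamma=\gamma_{N|\mathcal I|}(z)$. Let $\kappa\le1$ be the largest value of $k(x,x)$ in context $z$, and put
$$
r=\Big\lfloor\frac N{4m^2}\Big\rfloor,\qquad v_p=\frac{\kappa\sigma^2}{\sigma^2+p\kappa}\quad(p\ge0).
$$
The number $v_p$ is the conditional variance of a Gaussian variable of variance $\kappa$, given $p$ observations with independent $\mathcal N(0,\sigma^2)$ errors. It decreases in $p$ and increases in $\kappa$. Further observations can only lower a Gaussian conditional variance. Hence $\sigma_n^2(x)\le v_p$ at any point $x$ of context $z$ that has been observed at least $p$ times.

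By concavity, $v\log(1+\sigma^{-2})\le\log(1+v\sigma^{-2})$ for $v\in[0,1]$. Thus
$$
(r+1)\,v_r\log(1+\sigma^{-2})\ \le\ \sum_{p=0}^r\log\Big(1+\frac{v_p}{\sigma^2}\Big)\ =\ \log\Big(1+\frac{(r+1)\kappa}{\sigma^2}\Big)\ \le\ 2\gamma .
$$
The sum telescopes, and the last inequality takes $r+1\le N$ copies of a point attaining $\kappa$ in the definition of $\gamma$. With (2), this gives
$$
4\beta v_r\ \le\ \frac{C\beta\gamma}{4(r+1)}\ \le\ \frac{N\epsilon^2}{4m^2(r+1)}\ <\ \epsilon^2.\tag{6}
$$
If $r=0$, the reproducing property gives $|g(\theta)|\le B\sqrt\kappa\le\sqrt{\beta v_0}<\epsilon/2$ for all $\theta$, and every recommendation is $\epsilon$-optimal. So assume $r\ge1$. By (6), a parameter measured $r$ times in context $z$ within the first $T$ episodes has width below $\epsilon$ from then on.

**Sample complexity.** Among the first $T$ episodes, let $D$ be the number that yield a measurement in context $z$. They are of two kinds.

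- LSE experiments with $w(\theta_n)\ge\epsilon$. There are at most $r$ for each parameter, so at most $mr$ in total.
- LSE experiments with $w(\theta_n)<\epsilon$, and successful GE experiments. Each enlarges $S$: in the LSE case, convergence can only have failed because $S^+\ne S$. There are at most $m-1$ of these.

Hence $D+1\le m(r+1)$. The failed experiments in context $z$ fall into at most $D+1$ runs, separated by these measurements. By (C2), each run uses distinct parameters outside $S_0$, so it has length at most $m-1$. The number of experiments in context $z$ is therefore at most
$$
D+(D+1)(m-1)\ <\ m^2(r+1)\ \le\ 2m^2r\ \le\ N/2 .
$$
There were $N$ requests, so one of them was skipped. Thus $z$ stopped at the start of some episode $j+1\le T$, and it was converged after episode $j$. By (C3), $S_n\subseteq S_j$ for every $n$. A discoverable $\theta^*(z)$ therefore lies in $\bar R_\epsilon(S_j)$, and (5) gives optimality for all $n\ge T$. ∎

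### B.4 Proof of Proposition 2

**Part (a).** Take $r=\lceil4\beta_T\sigma^2/\epsilon^2\rceil$. Since $v_r<\sigma^2/r$, we have $4\beta_Tv_r<\epsilon^2$, and so $D\le mr+m-1$ as above.

While $S$ is unchanged, $G$, $M$ and $w$ can only shrink. So after a failure, either $S$ grows before the next measurement in context $z$, or that measurement is of the second kind and enlarges $S$. By (C2), each parameter therefore fails at most once for each value of $S$. This gives at most $m(m-1)/2$ failures, and fewer than $mr+m^2$ experiments in total.

**Part (b).** The proofs of safety, of (5), of the case $r=0$, and of $D<m(r+1)$ use neither (C2) nor (C3). For $r=\lfloor N/(4m^2)\rfloor\ge1$ they give $D<2mr\le N/(2m)$. Hence some request for $z$ in episodes $j+1,\dots,T$ yields no measurement. It is either skipped or a failed GE experiment, and in both cases $z$ is converged at its start. The safe set then contains $S_j$, so (5) applies. ∎

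**Uncorrelated contexts.** Suppose $k$ vanishes between distinct contexts, as it does trivially when there is only one. Since $\beta_n$ is nondecreasing, after the first episode the bounds and the margin of a context change only when it receives data. No failed parameter can be released before that, and a stopped context keeps $S^+=S$ and remains stopped. So (C2) and (C3) hold without being imposed.

## C Necessity of the Corrections

**A family of examples.** Let $\Theta=\{0,1,2\}$, $c=1$, $\sigma=\epsilon=\Delta t=L_x=1$, $\Xi=2$ and $B\ge3$. There is one main context $z$ and infinitely many *helper* contexts, each requested at most once. All contexts have seed $\{0\}$ and share a constant $L\ge2$.

The state obeys $\dot s=a$, with input $a\in[0,1]$ and $s_0=0$. In context $z$, parameters $1$ and $2$ apply $a=\min\{1,(1-s)^2\}$, so that $s(t)=t/(1+t)$, and have objective value $2$. In all other cases the input and the objective are $0$. Let $\bar q_1\equiv B$ and $k(x,x')=h(x)h(x')/B^2$, and let the noise be zero.

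Assumptions 1–5 hold, $\gamma_n=\gamma_n(z)=\frac12\log(1+n)$, and we may take $\theta^*(z)=1$. Recommending $0$ in context $z$ loses $2>\epsilon$. Let the confidence multiplier $b_n$ be any nondecreasing sequence with $B\le b_n\le B+O(\sqrt{\log(n+1)})$, such as that of Lemma 1.

Put $V_n=1+\sum h(x)^2/B^2$, summed over all observations so far. Then $\mu_n=(1-1/V_n)h$ and $\sigma_n=h/(B\sqrt{V_n})$. In every context, the lower constraint bound of parameter $0$ is therefore $B-\eta_n$, where
$$
\eta_n=\min\Big\{B,\ \min_{1\le j\le n}\Big(\frac B{V_j}+\frac{b_j}{\sqrt{V_j}}\Big)\Big\}>0 .
$$
The width of parameter $0$ is at least $\eta_n$.

**Without (C1).** Take $L=B-1$ and request only $z$. Then $1\in R_\epsilon(\{0\})$, so the optimum is discoverable. As long as $n+1<B^2$, induction gives $V_n=n+1$ and $\eta_n\ge B/\sqrt{n+1}>1$: the algorithm stays in LSE with $S=\{0\}$. However, (2) with $b_n$ in place of $\beta_n=b_n^2$ is met at some $n=O(B\log B)$. Optimality thus fails for large $B$.

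**Late discovery.** For the other two corrections, take $B=3$, $\beta_n=b_n^2$, and at first $L=3$, so that no Lipschitz expansion occurs.

A GE experiment in context $z$ has $\rho(s)=3-\eta-s$. It fails at the first integer $t$ with $1+t>1/\eta$, so $S(z)$ stays equal to $\{0\}$. Its failure state no longer triggers once $1/\eta$ has grown by $1$. A helper request runs either LSE, or GE with $\eta<1$, which succeeds. Either way it increases $V$ by $1$, so repeated helper requests drive $\eta$ to $0$.

Consider any schedule for which $T=\tilde n(z)$ is finite and $S(z)$ has not been frozen by episode $T$. Lower $L$ to a value strictly between $\max\{2,3-\eta_T\}$ and $3$. The first $T$ episodes are unchanged, so $\hat\theta_T(z)=0$. From then on request only helpers. Eventually $3-\eta\ge L$, and at the latest in the next episode an LSE update adds $1$ to $S(z)$. The optimum is then discoverable, although optimality failed at $T$. It remains to give such schedules.

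**Without (C3).** Request only $z$ until (2) holds. This happens because $\beta_n\gamma_{2n}(z)=O(\log^2n)$, and without (C3) the safe set is never frozen.

**Without (C2).** Between consecutive requests for $z$, request helpers until $1/\eta$ has grown by at least $1$. Each failed parameter is then released at the next request. So $\mathcal E(z)$ never contains both $1$ and $2$, and $z$ never stops.

One episode increases $V$ by at most $1$, and hence $1/\eta$ by at most $1/3$. If the $N$th request for $z$ is episode $n$, it follows that $1/\eta_n=O(N)$. Since $\eta_n\le2b_n/\sqrt{V_n}$,
$$
n-N\ \le\ V_n\ \le\ 4b_n^2/\eta_n^2\ =\ O(N^2\log n).
$$
Thus $n=O(N^3)$ and $\beta_n\gamma_{2N}(z)=O(\log^2N)$, so (2) is eventually met.
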